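# Approximate KKT Points of Constrained Optimal Control Problems in Time Linear in the Horizon, from a Feasible Start and without Controllability

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the work needed to find an approximate KKT point of a nonconvex, constrained, discrete-time optimal control problem depends on the horizon $N$. We assume bounded and Lipschitz derivatives, stage costs bounded below, and a feasible starting trajectory with bounded stage costs. We assume no controllability, stability or constraint qualification. Every KKT residual, including the defect in the dynamics, must be at most $\epsilon$ at every stage.

With second derivatives, $O(N\epsilon^{-2}\min\{\sqrt N,\epsilon^{-1}\})$ stage evaluations suffice, and the total arithmetic is linear in $N$ for fixed $\epsilon$. The multipliers are $O(\epsilon^{-1}\min\{N,\epsilon^{-2}\})$, although exact multipliers can grow exponentially with $N$. The evaluation and multiplier bounds are optimal when $\epsilon$ is small, $N\ge 8\log_2(1/\epsilon)$ and the control dimension is large enough.

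In contrast, any algorithm whose output satisfies the dynamics exactly, as in differential dynamic programming, needs $2^{\Omega(N)}$ evaluations in the worst case. This holds with a scalar state and $O(N+\log(1/\epsilon))$ controls.

## I. Introduction

Differential dynamic programming (DDP) [3] is valued because its iterates satisfy the dynamics and each iteration takes time linear in the horizon $N$. Xu, Gould and Shames [1] extended it to nonlinear stagewise constraints with a line-search filter. They proved local quadratic convergence for full steps, and applied the resulting algorithm, FilterDDP, to contact-implicit planning. Xu and Shames [2] then proved global convergence, assuming a successful restoration phase, without a rate. Neither result says whether the *total* work can be linear in $N$.

The assumptions of [1] make this question delicate. They include a rank condition on the stagewise constraints, but no controllability. This suits contact problems, since a robot cannot steer an object that it is not touching. However, it allows the multipliers to grow exponentially with $N$.

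Existing horizon-uniform analyses exclude such growth by assuming controllability [6], and temporal decomposition methods build on the resulting decay of sensitivities [7]. The global rates for DDP in [5] need surjectivity conditions on the dynamics. General-purpose complexity bounds exist with a constraint qualification [8] and without one [9]–[11]. They grow at least linearly with the initial cost gap, which here has order $N$, and each iteration evaluates all $N$ stages. They are therefore at best quadratic in $N$.

We show that controllability is not needed for linear time. Suppose that the stage functions have bounded derivatives up to order $p\ge1$, that the $p$-th derivatives are Lipschitz, and that the costs are bounded below. Suppose also that a feasible trajectory with bounded stage costs is known. Put $n=\min\{N,\epsilon^{-2}\}$. We prove three results.

1. All stagewise KKT residuals can be reduced to $\epsilon$ with
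$$O\big(N\epsilon^{-1}(n/\epsilon^{2})^{1/p}\big)$$
stage evaluations and with multipliers of norm $O(n/\epsilon)$ (Theorem 1). For $p=2$ the count is $N^{3/2}\epsilon^{-2}$ up to the horizon $N=\epsilon^{-2}$, and $N\epsilon^{-3}$ beyond it.
2. Both bounds are optimal, even for randomised algorithms, when $\epsilon$ is small, $N\ge8\log_2(1/\epsilon)$ and the control dimension is large enough (Theorem 2).
3. If the dynamics must hold exactly, then $\Omega(2^{N/(p+1)}/\epsilon)$ evaluations are needed in the worst case, already with $O(N+\log(1/\epsilon))$ controls (Theorem 3). This applies to FilterDDP and to every other dynamically feasible method.

The main new ingredient is a penalty that *yields* once at each stage. It prevents cost reductions made at distant stages from accumulating as constraint violation at a single stage.

### A. Notation used in this paper

Write $[N]=\{1,\dots,N\}$. Vector norms are Euclidean, and derivatives carry the induced operator norms. Gradients are columns, and $\nabla h$ is the Jacobian when $h$ is vector valued. For a closed convex set $Y$, the projection is $\Pi_Y$ and the normal cone at $y$ is $\mathcal N_Y(y)$. Constants in $O$, $\Omega$ and $\Theta$ depend only on $p$ and on the constants $L,\Delta$ of Assumptions 1. Throughout, $\epsilon\in(0,1]$ and $n=\min\{N,\epsilon^{-2}\}$.

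## II. Discrete-time Optimal Control

### A. Problem Formulation

We study the optimal control problem (OCP)

$$
\begin{array}{rl}
\text{minimise} & J(\mathbf y)=\sum_{t=1}^N\ell_t(x_t,u_t)\\
\text{subject to} & x_1=\hat x_1,\quad x_{t+1}=f_t(x_t,u_t)\quad\text{for } t\in[N-1],\\
& c_t(x_t,u_t)=0,\quad u_t\in U_t\quad\text{for } t\in[N].
\end{array}\tag{1}
$$

Here $x_t\in\mathbb R^{n_x}$, and $U_t\subseteq\mathbb R^{n_u}$ is closed and convex. The two problem classes of [1] are obtained with $U_t=\mathbb R^{n_u}$ and $U_t=\mathbb R^{n_u}_+$. The second includes complementarity constraints.

Let $y_t=(x_t,u_t)$ and $\mathbf y=y_{1:N}$. Put $Y_1=\{\hat x_1\}\times U_1$, and $Y_t=\mathbb R^{n_x}\times U_t$ for $t>1$. With $h_t=(f_t,c_t)$, the equality constraints of stage $t$ are

$$g_t(\mathbf y):=h_t(y_t)-(x_{t+1},0)=0 .$$

At $t=N$ the dynamics component is omitted. A *stage evaluation* returns $\ell_t$, $h_t$ and their derivatives up to order $p$, for one $t$ at one point.

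### B. Optimality Conditions

Let $\mu_t=(\lambda_{t+1},\phi_t)$ be the multiplier of $g_t$, and let $\mathcal L=\sum_t(\ell_t+\mu_t^\top g_t)$. With $\lambda_1:=0$,

$$\nabla_{y_t}\mathcal L=\nabla\ell_t(y_t)+\nabla h_t(y_t)^\top\mu_t-(\lambda_t,0).\tag{2}$$

We call $(\mathbf y,\boldsymbol\mu)$ an *$\epsilon$-KKT point* if, for every $t\in[N]$,

$$y_t\in Y_t,\qquad \|g_t(\mathbf y)\|\le\epsilon,\qquad \operatorname{dist}\big(-\nabla_{y_t}\mathcal L,\ \mathcal N_{Y_t}(y_t)\big)\le\epsilon .\tag{3}$$

The residuals are neither averaged over time nor scaled by the multipliers. An $\epsilon$-KKT point is an exact KKT point of a perturbed problem, in which each $g_t$ is shifted by a constant and each $\ell_t$ by a linear term, both of norm at most $\epsilon$.

The termination test of FilterDDP also takes a maximum over stages. Its iterates additionally satisfy the dynamics and the state components of $\nabla\mathcal L=0$ exactly. For $U_t=\mathbb R^{n_u}$, a point that passes this test with tolerance $\epsilon/\sqrt{n_u}$ therefore satisfies (3).

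**Remark 1.** Condition (3) is a stagewise form of the approximate KKT condition [12]. For fixed $N$, a cluster point as $\epsilon\to0$ is a KKT point if it satisfies the Mangasarian–Fromovitz qualification. At points where no qualification holds, (3) can be a weak certificate.

## III. Background and Derivation

Consider $x_{t+1}=2x_t$ with $\hat x_1=0$ and $\ell_t=1+\sin x_t$. The only feasible state trajectory has $\lambda_2=2^{N-1}-1$. Any horizon-independent bound on the multipliers must therefore come from the tolerances in (3).

The usual way to use these tolerances is to decrease the energy $J+\frac\rho2\sum_t\|g_t\|^2$ from a feasible start. If each stage initially costs at most $\Delta$, this gives $\frac\rho2\|g_t\|^2\le N\Delta$. Since all of the energy might collect at one stage, one needs $\rho$ of order $N/\epsilon^2$. The multipliers $\rho g_t$ may then have order $N/\epsilon$.

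We make it costly to carry energy along the horizon, in two ways.

1. A stage moves only when its gradient has size at least a multiple of $\epsilon$. It then loses energy of order $\epsilon$ per unit of distance travelled. Through a multiplier of order $\Delta/\epsilon$, it can pass on only $O(\Delta/\epsilon^2)$ units of energy per unit lost.
2. The first time that a multiplier exceeds this order, the penalty is recentred at the current defect. This discards more energy than two stages initially hold.

In both cases, a large flow of energy loses more than it can collect as it travels. Proposition 2 makes this precise. The argument resembles the energy proofs of Saint-Venant's principle in elasticity [15].

## IV. A Yielding Penalty Method

### A. Stage Models and Parameters

Stage $t$ stores a point $y_t\in Y_t$, an anchor $a_t\in Y_t$, an offset $b_t$ and a stiffness $\rho_t$. It is either *soft*, with $\rho_t=\underline\rho$, or *stiff*, with $\rho_t=\bar\rho$. Let $\hat\ell_t$ and $\hat h_t$ be the Taylor polynomials of degree $p$ at $a_t$. Define

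$$\xi_t=\hat h_t(y_t)-(x_{t+1},0)-b_t,\qquad \mu_t=\rho_t\xi_t,$$

$$e_t=\hat\ell_t(y_t)+\frac\sigma2\|y_t-a_t\|^2+\frac{\rho_t}2\|\xi_t\|^2,\qquad \mathcal E=\sum_{t=1}^N e_t .\tag{4}$$

Note that $y_t$ enters only $e_{t-1}$ and $e_t$. Given $L,\Delta\ge1$, the parameters are

$$
\begin{gathered}
\underline\rho=\frac{384\Delta}{\epsilon^2},\qquad M=\Delta\min\{N,8\underline\rho+3\},\qquad \bar\rho=\frac{384M}{\epsilon^2},\qquad \bar\mu=\frac{\bar\rho\epsilon}4,\\
\tau=\frac{\epsilon}{128\bar\mu},\qquad r=\frac12\Big(\frac\tau L\Big)^{1/p},\qquad \sigma=\frac\epsilon{4r},\qquad K=16L^2\bar\rho+\sigma,\qquad s=\frac\epsilon{4K}.
\end{gathered}\tag{5}
$$

Direct substitution gives $\bar\rho\ge\underline\rho$, $\bar\mu\ge1$ and

$$2r\le1,\qquad s\le r,\qquad 3Ls\le\epsilon/8,\qquad 2r\tau\le\epsilon/8 .\tag{6}$$

Since $r\ge\tau/(2L)$, we have $\sigma=O(\bar\mu)$. Hence

$$M=\Theta(n),\qquad\bar\mu=\Theta(n/\epsilon),\qquad r=\Theta\big((\epsilon^2/n)^{1/p}\big),\qquad s=\Theta(\epsilon^3/n).\tag{7}$$

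### B. Complete Algorithm

The projected gradient step of stage $t$ is

$$d_t=\Pi_{Y_t}\big(y_t-K^{-1}\nabla_{y_t}\mathcal E\big)-y_t .\tag{8}$$

**Algorithm 1:**

*Given:* a starting trajectory $\mathbf y^0$, and $\epsilon$, $L$, $\Delta$.

1. *Initialise.* For every $t$, set $y_t=a_t=y_t^0$, evaluate the stage, set $b_t=g_t(\mathbf y^0)$, and make the stage soft.
2. *Yield.* If some soft stage $t$ has $\|\xi_t\|\ge\epsilon/8$, set $b_t\gets b_t+\xi_t$, make the stage stiff, and repeat step 2.
3. *Refresh.* If some stage $t$ has $\|y_t-a_t\|\ge r$, set $a_t\gets y_t$, evaluate the stage there, and go to step 2.
4. *Move.* If some stage $t$ has $\|d_t\|\ge s$, set $y_t\gets y_t+s\,d_t/\|d_t\|$ and go to step 2.
5. *Stop.* Return $y_t+d_t$ and $\mu_t$ for all $t$.

We call each yield, refresh or move an *operation*. Ties are broken arbitrarily. An operation at stage $t$ affects the tests only at stages $t-1$, $t$ and $t+1$. With three work lists, it therefore costs a bounded number of Taylor polynomial evaluations and projections, whatever the value of $N$.

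*Differences to prior works.* Relinearising only the variables that have moved is used in iSAM2 [13]. Keeping a separate anchored surrogate for each term is the basis of incremental majorisation-minimisation [14]. A feasible start replaces a constraint qualification in the penalty analysis of [11]. The yield step is the new element. An augmented Lagrangian update shifts the penalty so as to increase the pull towards feasibility, whereas a yield releases that pull.

## V. Complexity Analysis

**Assumptions 1.** There are constants $L,\Delta\ge1$ such that, for every $t\in[N]$:

- **(1A)** on $Y_t$, the derivatives of $\ell_t$ and $h_t$ of orders $1,\dots,p$ are bounded by $L$, and those of order $p$ are $L$-Lipschitz;
- **(1B)** $\ell_t\ge0$ on $Y_t$;
- **(1C)** $y_t^0\in Y_t$, $\|g_t(\mathbf y^0)\|\le\epsilon/4$ and $\ell_t(y^0_t)\le\Delta$.

The proofs use (1A) and (1B) only on the convex hull of the points visited at stage $t$. For (1C), any feasible simulation with bounded stage costs will do.

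Suppose that $\|y_t-a_t\|\le2r$. By Taylor's theorem and $L(2r)^p=\tau$, the models $\hat\ell_t$ and $\hat h_t$ have

$$\text{value error}\le2r\tau,\qquad\text{first derivative error}\le\tau .\tag{9}$$

Their first and second derivatives are bounded by $L\sum_{k\ge0}1/k!\le3L$. Moreover,
$$L\|y_t-a_t\|^{p+1}\le\frac{\tau}{2r}\|y_t-a_t\|^2\le\frac\sigma2\|y_t-a_t\|^2,$$
so the proximal term absorbs the error in $\hat\ell_t$. This gives

$$e_t\ge\ell_t(y_t)+\frac{\rho_t}2\|\xi_t\|^2\ge0 .\tag{10}$$

Call a state of the algorithm *admissible* if $\|y_t-a_t\|\le2r$ and $\|\xi_t\|\le\epsilon/4$ for all $t$. In an admissible state, $\|\mu_t\|\le\bar\mu$.

**Proposition 1.** *Under Assumptions 1, suppose that Algorithm 1 performs an operation in an admissible state.*

1. *A yield decreases $\mathcal E$ by at least $3\Delta$, a refresh by at least $\epsilon r/16$, and a move by at least $\epsilon s/8$.*
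2. *Afterwards, $\|y_t-a_t\|\le2r$ at every stage, and $\|\xi_t\|\le\epsilon/4$ at every soft stage.*
3. *If stage $t+1$ moves while stage $t$ is soft, then the absolute change in $e_t$ is at most $2\underline\rho$ times the decrease in $\mathcal E$.*

*Proof.* A yield sets $\xi_t=0$. It therefore removes at least $\frac12\underline\rho(\epsilon/8)^2=3\Delta$.

A refresh removes a proximal term of at least $\sigma r^2/2=\epsilon r/8$. By (9), it changes each of $\hat\ell_t(y_t)$ and $\xi_t$ by at most $2r\tau$. The other two terms of $e_t$ thus increase by at most

$$2r\tau+\bar\mu\,(2r\tau)+\tfrac12\bar\rho\,(2r\tau)^2 .$$

Each summand is at most $\epsilon r/64$ by (5). The net decrease is at least $5\epsilon r/64$.

Before a move at stage $t$ we have $\|y_t-a_t\|<r$. The move has length $s\le r$, and it stays in $Y_t$ by convexity. Along it, $\xi_t$ changes by at most $3Ls\le\epsilon/8$, and $\xi_{t-1}$ by at most $s\le\epsilon/8$. In particular $\|\xi_t\|\le1$ along the move, so

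$$\|\nabla^2_{y_ty_t}\mathcal E\|\le3L+\sigma+9L^2\bar\rho+3L\bar\rho+\bar\rho\le K .$$

The projection in (8) satisfies $(\nabla_{y_t}\mathcal E)^\top d_t\le-K\|d_t\|^2$. Hence $\mathcal E$ changes by at most
$$-K\|d_t\|s+Ks^2/2\le-Ks^2/2=-\epsilon s/8.$$
This proves the first claim.

Before a refresh or a move, every soft stage has $\|\xi_t\|<\epsilon/8$. Either operation changes each $\xi_t$ by at most $\epsilon/8$. A yield leaves the other stages unchanged. The second claim follows.

For the third claim, the gradient of $e_t$ with respect to $x_{t+1}$ has norm at most $\underline\rho\epsilon/4$ along the move. So $e_t$ changes by at most $\underline\rho\epsilon s/4=2\underline\rho\,(\epsilon s/8)$. ∎

Let $D_t$ be the total decrease in $\mathcal E$ caused so far by operations at stage $t$. The next result bounds the energy that one stage can store or dissipate, independently of $N$.

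**Proposition 2.** *Under Assumptions 1, every state of Algorithm 1 is admissible and satisfies*

$$\sum_{t=1}^N(D_t+e_t)\le N\Delta,\qquad D_t+e_t\le M\quad\text{for all }t .\tag{11}$$

*Proof.* Initially $\xi_t=0$, $D_t=0$ and $e_t=e_t^0:=\ell_t(y_t^0)\le\Delta$, so the claim holds. Consider a later state, and assume that all earlier states were admissible. Proposition 1 then applies to every operation so far, and (10) holds in the present state. Put $m_t=D_t+e_t$, so that $m_t\ge D_t\ge0$.

*Energy balance.* For $t\in[N-1]$, let $\Phi_t$ be the net change in $e_t$ caused by moves at stage $t+1$. Put $\Phi_0=\Phi_N=0$. Operations at stage $t$ have changed $e_{t-1}+e_t$ by $-D_t$. Of this amount, $\Phi_{t-1}$ went to $e_{t-1}$. Hence

$$m_t=e_t^0+\Phi_t-\Phi_{t-1}\le\Delta+\Phi_t-\Phi_{t-1}.\tag{12}$$

Summing over $t$ gives $\sum_tm_t\le N\Delta$. In particular, $m_t\le N\Delta$.

*Loss at each link.* Let $t\in[N-1]$. If stage $t$ has yielded, then $D_t\ge3\Delta$. Otherwise it has always been soft, and Proposition 1 gives $|\Phi_t|\le2\underline\rho D_{t+1}$. In either case,

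$$|\Phi_t|>4\underline\rho\Delta\quad\Longrightarrow\quad m_t+m_{t+1}>2\Delta .\tag{13}$$

*Maximum principle.* We claim that $|\Phi_t|\le(4\underline\rho+1)\Delta$ for all $t$.

Suppose that $\Phi$ attains its maximum at $t$, and that $\Phi_t>(4\underline\rho+1)\Delta$. Then $t<N$. By (12) and $m_{t+1}\ge0$, we have $\Phi_{t+1}\ge\Phi_t-\Delta>4\underline\rho\Delta$, so also $t+1<N$. Now (12) and (13) give

$$\Phi_{t+2}\ge\Phi_t+m_{t+1}+m_{t+2}-2\Delta>\Phi_t ,$$

which contradicts maximality.

Suppose instead that $\Phi$ attains its minimum at $t$, and that $\Phi_t<-(4\underline\rho+1)\Delta$. Then $\Phi_{t-1}\le\Phi_t+\Delta<-4\underline\rho\Delta$, so $t-1\ge1$. Therefore

$$\Phi_{t-2}\le\Phi_t-m_{t-1}-m_t+2\Delta<\Phi_t ,$$

which contradicts minimality. This proves the claim. By (12), $m_t\le(8\underline\rho+3)\Delta$, and (11) follows.

*Admissibility.* Proposition 1 covers the anchors and the soft stages. At a stiff stage, (10) and (11) give $\|\xi_t\|^2\le2M/\bar\rho<\epsilon^2/16$. ∎

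We can now prove the main result.

**Theorem 1.** *Under Assumptions 1, Algorithm 1 stops at an $\epsilon$-KKT point of (1) with*

$$\max_t\|\mu_t\|=O(n/\epsilon),\qquad n=\min\{N,\epsilon^{-2}\},$$

*and with cost at most $J(\mathbf y^0)+N\epsilon^3$. It uses*

$$O\big(N\epsilon^{-1}(n/\epsilon^2)^{1/p}\big)\ \text{stage evaluations}\qquad\text{and}\qquad O(Nn\epsilon^{-4})\ \text{operations}.$$

*The constants do not depend on $N$ or on the dimensions of the problem.*

*Proof.* By Proposition 2, $\sum_tD_t\le N\Delta$. By Proposition 1, there are therefore at most $16N\Delta/(\epsilon r)$ refreshes and at most $8N\Delta/(\epsilon s)$ moves. There are at most $N$ yields. Only the initialisation and the refreshes evaluate stages. The two counts and the multiplier bound follow from (7).

At termination, $\|y_t-a_t\|<r$ and $\|d_t\|<s$ for all $t$. Write $\mathbf y^+=\mathbf y+\mathbf d$ for the output, and note that $y_t^+\in Y_t$.

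The offset $b_t$ starts with norm at most $\epsilon/4$. It changes at most once, by at most $\epsilon/4$. By (6) and (9),

$$\|g_t(\mathbf y^+)\|\le\|b_t\|+\|\xi_t\|+2r\tau+(L+1)s\le\frac\epsilon2+\frac\epsilon4+\frac\epsilon8+\frac\epsilon8=\epsilon .$$

By (8), $-\nabla_{y_t}\mathcal E-Kd_t\in\mathcal N_{Y_t}(y_t^+)$. Furthermore,

$$\nabla_{y_t}\mathcal E=\nabla\hat\ell_t(y_t)+\nabla\hat h_t(y_t)^\top\mu_t-(\lambda_t,0)+\sigma(y_t-a_t).$$

Compare this with (2) at $(\mathbf y^+,\boldsymbol\mu)$, using (9) and the fact that $\nabla\ell_t$ and $\nabla h_t$ are $L$-Lipschitz. The stationarity residual in (3) is at most

$$Ks+\sigma r+(1+\bar\mu)(\tau+Ls)\le\frac\epsilon4+\frac\epsilon4+\frac\epsilon{64}+\frac{\epsilon^2}{128}<\epsilon .$$

Finally, (10) gives $J(\mathbf y)\le\mathcal E\le J(\mathbf y^0)$. The last step adds at most $NLs\le N\epsilon^3$. ∎

Since the bounds on each stage do not depend on $N$, they pass to an infinite horizon without discounting.

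**Corollary 1.** *Suppose that Assumptions 1 hold for all $t\ge1$. Then there is an infinite trajectory that satisfies (3) at every stage, with $\sup_t\|\mu_t\|=O(\epsilon^{-3})$.*

*Proof.* Apply Theorem 1 to each finite truncation. By Propositions 1 and 2, stage $t$ ends within distance $8M/\epsilon+s=O(\epsilon^{-3})$ of $y_t^0$. A diagonal subsequence of the outputs therefore converges at every stage. Condition (3) is closed, because the normal cone mapping has a closed graph. ∎

## VI. Lower Bounds

In this section an algorithm may be randomised and may do unlimited computation. It accesses the problem only through stage evaluations, which may return derivatives of *all* orders.

Every instance has a scalar state, $U_t=\mathbb R^{n_u}$, and no stagewise constraints. The rank condition of [1] is therefore vacuous. The starting trajectory is the simulation of zero controls from $\hat x_1=0$. Assumptions 1 hold with $\Delta=8$ and with $L$ depending only on $p$.

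Fix a smooth, nondecreasing function $\psi$ with $\psi=0$ on $(-\infty,-9]$ and $\psi(x)=x+8$ on $[-7,\infty)$. A *random sign vector* is uniform on $\{\pm q^{-1/2}\}^q$. For such a vector $v$ and any fixed $w\ne0$, Hoeffding's inequality gives

$$\Pr\big(v^\top w\ge\tfrac12\big)\le\exp\big(-q/(8\|w\|^2)\big).\tag{14}$$

### A. Optimality of Theorem 1

We use a variant of the hard function of Carmon, Duchi, Hinder and Sidford [16]. We include a proof because we need bounded gradients and several independent copies.

**Proposition 3.** *There is $A=A(p)\ge1$ with the following property. Let $m\ge1$, $\delta\in(0,1]$ and $\zeta\in(0,\frac14]$, and suppose that*
$$T=\big\lfloor\delta/(A(4\zeta)^{1+1/p})\big\rfloor\ge1.$$
*Then there are random smooth functions $F_1,\dots,F_m$ of $O(T\log(2mT))$ variables such that:*

1. *$F_j\ge-\delta$, the value $F_j(0)\le0$ is not random, and the derivatives of orders $1,\dots,p+1$ are bounded by $A$;*
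2. *if an algorithm makes fewer than $mT$ evaluations of these functions and returns $u^1,\dots,u^m$, then with probability at least $2/3$ some $j$ has $\|\nabla F_j(u^j)\|>\zeta$.*

*Proof.* Fix smooth, nonnegative, nondecreasing functions $\alpha$ and $\beta$. Let $\alpha=0$ on $(-\infty,\frac12]$ and $\alpha=1$ on $[1,\infty)$. Let $\beta'$ have compact support and equal $1$ on $[-1,1]$. Put

$$\chi(z,z')=\alpha(-z)\beta(-z')-\alpha(z)\beta(z').$$

Both partial derivatives of $\chi$ are nonpositive. The second equals $-1$ when $|z|\ge1\ge|z'|$. Also, $\chi=0$ when $|z|\le\frac12$.

Let $A_0=\sup|\partial_1\chi|+\sup|\partial_2\chi|$, $B=2(A_0+1)$ and $R_0=10B$. For $w\in\mathbb R^q$, put
$$\omega(w)=\sqrt{R_0^2+\|w\|^2},\qquad \pi(w)=R_0w/\omega(w).$$
Take independent random sign vectors $v_1,\dots,v_T$. With $z_0=1$ and $z_k=v_k^\top\pi(w_k)$, define

$$\Gamma(w_1,\dots,w_T)=\sum_{k=1}^T\Big[\chi(z_{k-1},z_k)+B\big(\omega(w_k)-R_0\big)\Big].$$

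Each summand has dimension-free derivative bounds and involves at most two adjacent blocks. Hence, for some $A=A(p)\ge1$, we have $\Gamma\ge-AT$ and $\|\nabla\Gamma\|\le A\sqrt T$. By Cauchy–Schwarz, we may also take the derivatives of orders $2,\dots,p+1$ to be bounded by $A$. Finally, $\Gamma(0)=-\beta(0)\le0$.

*Gradient bound.* Suppose that $|z_T|<1$, and let $k$ be the first index with $|z_k|<1$. Writing $\pi=\pi(w_k)$,

$$\nabla_{w_k}\Gamma=\gamma\,\frac{R_0}{\omega(w_k)}\Big(I-\frac{\pi\pi^\top}{R_0^2}\Big)v_k+\frac B{R_0}\pi\qquad\text{for some }\gamma\in[-A_0,-1].$$

If $\|w_k\|\ge R_0$, this vector has norm at least $B/\sqrt2-A_0\ge1$. Otherwise, its inner product with $v_k$ is at most $-(1-R_0^{-2})/\sqrt2+1/10\le-1/2$. In both cases $\|\nabla\Gamma\|\ge1/2$.

*Scaling.* Put $\eta=(4\zeta)^{1/p}\le1$ and $F(u)=\eta^{p+1}\Gamma(u/\eta)$. Let $F_1,\dots,F_m$ be independent copies of $F$. The first claim follows from $AT\eta^{p+1}\le\delta$. Moreover, $\|\nabla F\|\ge2\zeta$ whenever $|z_T|<1$.

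*Information bound.* Fix the randomness of the algorithm. Run it against a modified oracle, which answers the $i$-th evaluation of a copy after deleting the terms $\chi(z_{k-1},z_k)$ with $k>i$. This answer depends only on $v_1,\dots,v_i$ of that copy.

Given the past, the vectors $v_i,\dots,v_T$ of that copy are thus still independent and uniform when its $i$-th point is chosen. Since $\|\pi\|<R_0$, (14) shows that each event $|z_k|\ge\frac12$ with $k\ge i$ has probability at most $2e^{-q/(8R_0^2)}$. Treat the output as one further point for each copy. There are at most $2m^2T^2$ such events in total. For $q=\lceil8R_0^2\ln(12m^2T^2)\rceil$, none occurs with probability at least $2/3$.

In that case the deleted terms vanish near every evaluated point, so the modified run is also the true run. Some copy has been evaluated fewer than $T$ times. Its output has $|z_T|<\frac12$. ∎

The next construction places this function in the dynamics. It then forces a large multiplier on it, however the tolerances in (3) are used.

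**Theorem 2.** *For each $p$ there is $\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$ and $N\ge8\log_2(1/\epsilon)$. There is a family of OCPs satisfying Assumptions 1, with $n_x=1$ and $n_u$ polynomial in $N$ and $1/\epsilon$, such that:*

1. *every $\epsilon$-KKT point of every member has $\max_t\|\mu_t\|=\Omega(n/\epsilon)$;*
2. *an algorithm that finds an $\epsilon$-KKT point of each member with probability at least $1/2$ needs $\Omega\big(N\epsilon^{-1}(n/\epsilon^2)^{1/p}\big)$ stage evaluations in the worst case.*

*Proof.* Put

$$n_0=\min\{N,\lfloor\epsilon^{-2}/2\rfloor\},\qquad R=\max\{1,n_0\epsilon\},\qquad k=\lceil\log_2(R/\epsilon)\rceil .$$

Then $R\epsilon\le\frac12$ and $k\le2\log_2(1/\epsilon)+1$. For small $\epsilon_0$ we have $n_0\ge2k+2\ge4$.

Apply Proposition 3 with $m=\lfloor N/n_0\rfloor$, $\delta=\epsilon$ and $\zeta=8\epsilon^2/n_0$. This gives
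$$T=\Theta\big(n\epsilon^{-1}(n/\epsilon^2)^{1/p}\big).$$
Divide the horizon into $m$ segments of $n_0$ stages, and give any remaining stages zero cost and zero dynamics. Number the stages of segment $j$ from $1$ to $n_0$, and define them as follows.

| Stage $t$ | $f_t(x,u)$ | $\ell_t(x,u)$ |
|---|---|---|
| $1$ | $F_j(u)$ | $0$ |
| $2,\dots,k+1$ | $2x$ | $0$ |
| $k+2,\dots,n_0-1$ | $x$ | $\psi(x/R)$ |
| $n_0$ | $0$ | $\psi(x/R)$ |

The starting trajectory is not random and has $x_t\le0$, so its stage costs are at most $8$. The derivative bounds hold because $R\ge1$.

Consider one segment at any $\epsilon$-KKT point.

*States.* We have $x_2\ge-2\epsilon$. During the doubling stages, $x_{t+1}-\epsilon\ge2(x_t-\epsilon)$. Hence $x_{k+2}\ge-3\epsilon2^k\ge-6R$. Each later stage lowers the state by at most $\epsilon$, so $x_t\ge-7R$ for $k+2\le t\le n_0$. The cost therefore has slope exactly $1/R$ at each of these stages, and there are at least $n_0/2$ of them.

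*Multipliers.* Apply the state component of (3) backwards from stage $n_0$. This gives

$$\lambda_{k+2}\ge\frac{n_0}2\Big(\frac1R-\epsilon\Big)\ge\frac{n_0}{4R}.$$

During the doubling stages, $\lambda_t-\epsilon\ge2(\lambda_{t+1}-\epsilon)$. Since $\epsilon\le1/(2R)\le n_0/(8R)$,

$$\lambda_2\ge2^k\frac{n_0}{8R}\ge\frac{n_0}{8\epsilon}.$$

This proves the first claim.

*Controls.* The control component of (3) at the first stage of the segment reads $\lambda_2\|\nabla F_j(u_1)\|\le\epsilon$. Hence $\|\nabla F_j(u_1)\|\le\zeta$ in every segment. By Proposition 3, an algorithm making fewer than $mT$ evaluations fails with probability at least $2/3$ on a random member. It therefore does so on some fixed member. Since $m\ge N/(2n_0)$, the second claim follows. ∎

**Remark 2.** With a single segment, the proof shows that one particular stage must be evaluated $T$ times. A method that evaluates every stage once per pass, such as DDP or a Riccati-based implementation of the algorithm in [4], therefore needs $NT$ evaluations in the worst case. This exceeds the bound of Theorem 1 by a factor of order $n$.

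### B. The Cost of Exact Dynamic Feasibility

To keep the control dimension small, we now hide a descending path in a space of low dimension. This idea is due to Vavasis [17]; see also [18].

**Proposition 4.** *There is $A=A(p)$ with the following property. Let $\delta\in(0,1]$ and $\zeta>0$, and suppose that*
$$T=\big\lfloor\delta^{p/(p+1)}/(A\zeta)\big\rfloor\ge1.$$
*Then there is a random smooth function $F$ of $O(\log 2T)$ variables such that:*

1. *$F\ge-\delta$, the value $F(0)\le0$ is not random, and the derivatives of orders $1,\dots,p+1$ are bounded by $1$;*
2. *if an algorithm makes fewer than $T$ evaluations and returns $u$, then $\|\nabla F(u)\|>\zeta$ with probability at least $2/3$.*

*Proof.* Let $q=\lceil8\ln3T\rceil$ and $v_0=0$, and let $v_1,\dots,v_T\in\mathbb R^q$ be independent random sign vectors. Define a smooth path $\gamma$ by
$$\gamma(z)=(1-\theta)v_{k-1}+\theta v_k\quad\text{on }[k-1,k],\qquad\theta=\theta(z-k+1).$$
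Here $\theta$ is a fixed smooth step from $0$ to $1$, flat at both ends, with $0\le\theta'\le2$. Extend $\gamma$ as a constant on each side of $[0,T]$. Then $\|\gamma'\|\le4$.

Choose three further smooth functions, with derivative bounds independent of $T$ and $q$.

- The bump $\varphi$ on $\mathbb R^q$ is radial. It equals $1$ up to radius $1/20$, vanishes beyond radius $1/10$, and has negative radial derivative in between.
- The background $B$ has $B(0)=0$ and $|B'|\le1$. Its slope is $-1$ for $z\le-1$ and $1$ for $z\ge0$.
- The depth $H$ has $0\le H'\le2$. Its slope is $2$ on $[-1,T]$ and $0$ outside $[-2,T+1]$. Its minimum $H_0\ge1$ is an absolute constant with $H_0\|\nabla\varphi\|\ge2$ wherever $\frac14\le\varphi\le\frac34$.

Define

$$\Gamma(z,w)=B(z)-H(z)\,\varphi(w-\gamma(z))+\tfrac1{16}\sqrt{1+\|w\|^2}.$$

Then $\Gamma(0,0)\le0$ is not random. For some $A_1=A_1(p)$ we have $\Gamma\ge-A_1T$, and the derivatives of orders $1,\dots,p+1$ are bounded by $A_1T$.

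*Gradient bound.* Write $\varphi$ for $\varphi(w-\gamma(z))$. We claim that $\|\nabla\Gamma\|\ge1/400$ unless $z>T$ and $\varphi>\frac34$.

The derivative of $\Gamma$ along $(1,\gamma'(z))$ is $G=B'-H'\varphi+\nu$, where $|\nu|\le\frac14$, and $\nu=0$ for $z\le0$. This direction has norm at most $\sqrt{17}$. There are five cases.

- If $z\le-1$, then $G\le-1$.
- If $\frac14\le\varphi\le\frac34$, then $\|\nabla_w\Gamma\|\ge2-\frac1{16}$.
- If $\varphi>\frac34$ and $-1\le z\le T$, then $G\le-\frac14$.
- If $\varphi<\frac14$ and $z\ge0$, then $G\ge\frac14$.
- If $\varphi<\frac14$ and $-1\le z\le0$, then $\gamma(z)=0$ and $\|w\|\ge1/20$. Both terms that depend on $w$ are radially nondecreasing, and the square root term alone gives $\|\nabla_w\Gamma\|\ge1/400$.

This proves the claim.

*Information bound.* Fix the randomness of the algorithm. Answer its $i$-th evaluation $(z,w)$ truthfully if $z<i$, and with the term containing $\varphi$ deleted otherwise. The answer depends only on $v_1,\dots,v_i$.

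If $z\ge i$, then $\gamma(z)$ is a convex combination of at most two of $v_i,\dots,v_T$. These are independent of the past, and one of them has weight at least $\frac12$. Given the other, the event $\|w-\gamma(z)\|\le\frac1{10}$ confines that vector to a fixed ball of radius $\frac15$. Any two sign vectors in such a ball have inner product at least $\frac12$. By (14), the event has probability at most $e^{-q/8}$.

Treat the output as the $T$-th point. With probability at least $1-Te^{-q/8}\ge2/3$, none of these events occurs. The modified run is then the true run, and the output satisfies $\|\nabla\Gamma\|\ge1/400$.

*Scaling.* Put $\eta=\delta^{1/(p+1)}$, $F(u)=\delta\,\Gamma(u/\eta)/(A_1T)$ and $A=800A_1$. The first claim is immediate. Also, $\|\nabla\Gamma\|\ge1/400$ implies
$$\|\nabla F\|\ge\delta^{p/(p+1)}/(400A_1T)\ge2\zeta,$$
which gives the second. ∎

**Theorem 3.** *For each $p$ there is $\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$ and $N\ge2$. There is a family of OCPs satisfying Assumptions 1, with $n_x=1$ and $n_u=O(N+\log(1/\epsilon))$. Any algorithm that, on each member and with probability at least $1/2$, returns an $\epsilon$-KKT point satisfying the dynamics exactly needs*

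$$\Omega\big(2^{N/(p+1)}\epsilon^{-1}\big)$$

*stage evaluations in the worst case.*

*Proof.* Apply Proposition 4 with $\delta=2^{2-N}$ and $\zeta=2\epsilon\delta$. This gives $T=\Theta(2^{N/(p+1)}/\epsilon)$ and the stated dimension.

Let $f_1(x,u)=F(u)$, and let $f_t(x,u)=2x$ for $1<t<N$. Let $\ell_N=\psi(x)$, and let all other costs be zero.

If the dynamics hold exactly, then $x_N=F(u_1)/\delta\ge-1$, so $\psi'(x_N)=1$. By (3), $\lambda_N\ge1-\epsilon$, and $\lambda_t-\epsilon\ge2(\lambda_{t+1}-\epsilon)$ for $1<t<N$. For $\epsilon\le\frac14$ this gives $\lambda_2\ge1/(2\delta)$. The control component of (3) at stage $1$ then requires $\|\nabla F(u_1)\|\le\zeta$. By Proposition 4, an algorithm making fewer than $T$ evaluations fails on some member with probability at least $2/3$. ∎

**Remark 3.** All $T$ evaluations are needed at the first stage. FilterDDP with tolerance $\epsilon/\sqrt{n_u}$ therefore cannot succeed on every member of this family in fewer than exponentially many passes. No regularisation, filter or restoration phase that preserves the dynamics can change this. On the same family, Algorithm 1 satisfies (3) in time polynomial in $N$ and $1/\epsilon$.

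## VII. Conclusion and Future Work

For smooth constrained OCPs with a feasible start, we have found the dimension-free evaluation complexity of the stagewise KKT test (3), for small $\epsilon$ and $N\ge8\log_2(1/\epsilon)$. It grows like $N^{1+1/p}$ until the horizon reaches $\epsilon^{-2}$, and linearly from then on. No controllability or constraint qualification is required. The tolerance on the dynamics is essential, since removing it makes the worst case exponential in $N$.

Algorithm 1 was designed to establish these bounds, and we have not tested it numerically. It requires $L$ and $\Delta$, it certifies only first-order conditions, and we do not claim that its operation count is optimal in $\epsilon$. It would be useful to combine the yield step with Riccati steps on windows of the horizon. It also remains open whether Theorem 2 holds with a control dimension that is independent of $N$ and $\epsilon$.
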